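# Mixing Thresholds for the Rectangular Tiling Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The rectangular tiling process (RTP) is a prior on arbitrary rectangular partitions of a matrix, and its MCMC inference is reported to be sensitive to initialization. This paper studies how large the moves of a sampler must be to remove that sensitivity. We consider an $n\times n$ array with a fixed order of rows and columns, and worst-case initialization.

For the prior, every sampler that replaces $o(n)$ blocks per step needs $e^{\Omega(n)}$ steps. For updates of whole rows we prove a dichotomy. The projective local growth rules with full support and a given block-size parameter form a two-parameter family. Row Gibbs sampling mixes in polynomial time on one line in this family, and needs exponential time everywhere else. The original rule lies on that line, but its transpose does not. When the directions of growth are randomized, as in the RTP, both rows and columns become slow. Given typical directions, strips of width $\Theta(\log n)$ are necessary and sufficient for polynomial mixing.

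The exponential lower bounds extend to posteriors under data drawn from the model. They cover moves of $o(n/\log^3 n)$ blocks, and also strips of fixed width when a small constant fraction of the entries is observed. The upper bounds concern the prior only.

## 1. Introduction

Bayesian models of relational data explain a matrix by dividing it into homogeneous blocks. The infinite relational model (Kemp et al., 2006) uses regular grids, and the Mondrian process (Roy & Teh, 2009) uses hierarchical partitions. Nakano et al. (2014) introduced the RTP to cover arbitrary partitions. They repeat a *local growth algorithm* (LGA) for $(2\times2)$-arrays. Because the LGA treats rows and columns differently, they then randomize its *direction of growth* with a Mondrian process.

Their experiments gave markedly different results from different initial partitions, and they left better MCMC schemes as a main open direction. We distinguish three types of moves that such a scheme may use:

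- *Block moves* replace a limited number of blocks. Splits, merges and local rearrangements are examples.
- *Line moves* resample a whole row or column.
- *Strip moves* resample several consecutive rows or columns.

We know of no earlier mixing-time bounds for the RTP. The closest results concern tilings by rectangles of equal area, weighted by total edge length. Cannon et al. (2015) proved that the edge-flip chain on these tilings is exponentially slow at every weight except the uniform one, where simulations suggest rapid mixing. Cannon et al. (2019) proved polynomial mixing for uniform dyadic tilings. The RTP is also related to polygonal Markov fields (Arak & Surgailis, 1989). Schreiber (2005) designed non-local samplers for those fields, and van Lieshout (2012) proved convergence, without a rate, of such samplers for discrete versions.

Our goal is to find which moves allow polynomial mixing. The lower bounds hold for *every* sampler with the stated moves, reversible or not, and the upper bounds are attained by Gibbs samplers. For the prior, the results are as follows.

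| Moves | Repeated LGA $(\rightarrow\downarrow)$ | RTP, given typical directions |
|---|---|---|
| $o(n)$ blocks | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |
| one column | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |
| one row | $n^{O(1)}$ | $e^{\Omega(n)}$ |
| $c\log n$ columns, $c$ small | $\exp(n^{\Omega(1)})$ | $\exp(n^{\Omega(1)})$ |
| $C\log n$ columns, $C$ large | $O(n^3)$ | $O(n^3)$ |

Thus removing the directional bias has a computational price. When the mean side length of a block is at least two, we show that every symmetric growth rule pays it too.

## 2. Preliminaries

**Notations:** A partition $X$ divides $\{1,\dots,n\}^2$ into *blocks*, which are products of intervals. An *edge* is a pair of adjacent entries. It is *cut* if its entries lie in different blocks. Let $x_{ij}$ indicate a cut between $(i,j)$ and $(i,j+1)$, and let $y_{ij}$ indicate a cut between $(i,j)$ and $(i+1,j)$. The *edges of* a set of rows or columns are those with at least one end in the set. A *run* of a row is a maximal interval of columns without a cut.

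Positive constants $c,C$ depend only on the model parameters and may change from line to line. Throughout, $n$ is sufficiently large.

### 2.1. Local growth rules (used throughout)

**Sketch:** Once the block-size parameter is fixed, projectivity leaves two free parameters.

Fix $p\in(0,1)$, and put $\beta(0)=p$, $\beta(1)=1-p$ and $\rho=p/(1-p)$. The *window* $(i,j)$ is the $(2\times2)$-array with input $(a,b)=(x_{ij},y_{ij})$ and output $(a',b')=(x_{i+1,j},y_{i,j+1})$. A *rule* $(s,t)$ is the following kernel $G(a',b'\mid a,b)$.

| input \ output | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $(0,0)$ | $1$ | $0$ | $0$ | $0$ |
| $(0,1)$ | $0$ | $s$ | $0$ | $1-s$ |
| $(1,0)$ | $0$ | $0$ | $t$ | $1-t$ |
| $(1,1)$ | $0$ | $\rho(1-s)$ | $\rho(1-t)$ | $1-\rho(2-s-t)$ |

We require $0<s,t<1$ and $\rho(2-s-t)<1$. The eight positive entries correspond to the eight partitions of a $(2\times2)$-array. Projectivity says that independent inputs with law $\beta$ give outputs with law $\beta$, and this forces the last line of the table. Hence these are all the projective LGAs with full support.

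With $q=p/(1-p+p^2)>p$, the rule $\mathrm{LGA}(\rightarrow\downarrow)$ of Nakano et al. (2014) is $(s,t)=(p,q)$, and $\mathrm{LGA}(\downarrow\rightarrow)$ is $(q,p)$.

A *field* $\theta$ assigns to each window a rule $(s_{ij},t_{ij})$ from a fixed finite set. The repeated LGA has the law

$$\pi_\theta(X)=\prod_j\beta(x_{1j})\prod_i\beta(y_{i1})\prod_{i,j}G_{ij}(x_{i+1,j},y_{i,j+1}\mid x_{ij},y_{ij}).\tag{1}$$

Let $\varepsilon$ be the smallest positive value of any factor in (1). The next lemma collects elementary facts, of the kind familiar from Pickard (1980).

**Lemma 2.1** *For every field $\theta$:*

*(a) A set of cuts describes a partition if and only if every window shows one of the eight patterns.*

*(b) The restriction of $\pi_\theta$ to a sub-array is given by (1) on that sub-array. The same law results if growth starts from any other corner.*

*(c) Given the restriction to the first $i$ rows, each $y_{ij}$ has law $\beta$, and $x_{i+1,j}-(1-p)$ has mean $s_{ij}\,(x_{ij}-(1-p))$.*

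*(d) An $h\times h'$ sub-array has no cut with probability $p^{h+h'-2}$. If it avoids the border of the array, it is a block with probability $(1-p)^4p^{h+h'-2}$.*

### 2.2. Rectangular tiling process (used in Secs. 3.1 and 4)

The RTP first draws a discrete Mondrian partition with a fixed budget $\lambda>0$. Each Mondrian box chooses $(p,q)$ or $(q,p)$ by a fair coin. Each window uses the rule of the box that contains its bottom-right entry. Given this field $\theta$, the partition has law $\pi_\theta$.

We use one property of the Mondrian process, which follows from its self-consistency (Roy & Teh, 2009): along a single row or column, its cuts are independent with probability $1-e^{-\lambda}$.

### 2.3. Mixing time (used in Secs. 3 and 4)

A *sampler* for $\pi$ is a Markov chain that leaves $\pi$ invariant. Its mixing time $t_{\rm mix}$ is the first time at which its law is within total variation distance $1/4$ of $\pi$ from every start.

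**Theorem 2.2** (see Levin & Peres, 2017, Chs. 7 and 12)

*(a) Suppose the kernel is the average of conditional expectations $P_1,\dots,P_n$, and that $\mathrm{Var}_\pi f\le A\sum_v\|f-P_vf\|^2$ for all $f\in L^2(\pi)$. Then $t_{\rm mix}\le\lceil nA\log(4/\min\pi)\rceil$.*

*(b) Suppose $0<\pi(T)\le1/2$, and every transition out of $T$ lands in a set $\partial T$. Then $t_{\rm mix}\ge\pi(T)/(4\pi(\partial T))$.*

Part (b) needs no reversibility. A chain started from $\pi(\cdot\mid T)$ has law at most $\pi/\pi(T)$ at all times. It therefore leaves $T$ within $\tau$ steps with probability at most $\tau\pi(\partial T)/\pi(T)$.

## 3. Mixing thresholds

Sec. 3.1 proves a lower bound for block moves and narrow strips. Sec. 3.2 shows that strips of logarithmic width suffice. Sec. 3.3 settles the case that the lower bound leaves out, namely row moves when $s=p$. Complete proofs follow in the supplementary material.

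### 3.1. Lower bound for block moves and narrow strips

**Strategy:** We trap the sampler with one large block. The density of cuts near the block records where its side is, so the side cannot move unless the whole record is rewritten.

Consider the rows below a wide block under a constant rule. In the $k$-th row below it, the density of cuts is essentially

$$1-p-(s-p)\,s^{k-1}.$$

If $s\ne p$, a row of length $n$ reveals its distance from the block until $k$ is of order $\log n$. A move that shifts the side of the block but leaves such a row unchanged produces a very unlikely partition.

A *$k$-block move* removes at most $k$ blocks and inserts at most $k$. A *$w$-row move* changes only the edges of at most $w$ consecutive rows, and a *$w$-column move* is defined likewise. These moves keep $\theta$ fixed. A *Mondrian move* changes the Mondrian variables in any way and keeps $X$ fixed.

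**Theorem 3.1** *Let the target be one of the following:*

*(a) the law (1) with a constant rule $(s,t)$;*

*(b) the joint law of the Mondrian variables and the partition in the RTP;*

*(c) the law $\pi_\theta$ in the RTP, for any $\theta$ outside a set of probability $e^{-\Omega(n)}$.*

*Put $\gamma=\min(s,t)$ in (a), and $\gamma=p$ otherwise. There is $\kappa>0$ such that the following holds for all $w\ge1$. Suppose each transition of a sampler is a $\kappa n$-block move, a $w$-row move, a $w$-column move or, in (b), a Mondrian move. In (a), allow row moves only if $s\ne p$, and column moves only if $t\ne p$. Then*

$$t_{\rm mix}\ \ge\ n^{-C}\exp\!\big(c\,n\,\gamma^{2w}/w^2\big).$$

For fixed $w$ the bound is $e^{\Omega(n)}$. For fixed $\delta>0$ and $w\le(1-\delta)\log n/(2\log(1/\gamma))$, it is at least $\exp(n^{\delta-o(1)})$.

### 3.2. Strips of logarithmic width

**Strategy:** Each step from one row to the next contracts relative entropy by a factor independent of $n$. Rows at distance $C\log n$ are therefore almost independent.

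> **Algorithm 1** STRIP GIBBS SAMPLER (one step)
>
> **Input:** A partition $X$ and a width $W$.
>
> · Choose $v\in\{1,\dots,n\}$ uniformly.
>
> · Let $S_v$ consist of the rows $\max(v-W,0)+1,\dots,v$.
>
> · Resample the edges of $S_v$ from $\pi_\theta$, given all other edges.
>
> **Output:** The updated partition.

By (1), the conditional law is a Markov chain along the strip with $2^{O(W)}$ states. Forward filtering and backward sampling perform one step in $n2^{O(W)}$ arithmetic operations. We call the case $W=1$ the *row Gibbs sampler*. Transposition gives the column versions.

**Theorem 3.2** *There is $C_0$ such that, for every field $\theta$ and every $W\ge C_0\log n$, Algorithm 1 has $t_{\rm mix}=O(n^3)$. For $W=\lceil C_0\log n\rceil$, each step takes polynomial time.*

This matches the order of the width in Theorem 3.1(a) and (c).

### 3.3. Single rows on the line $s=p$

**Strategy:** When $s=p$, a block leaves no record in the neighboring rows. We show that a block of any width can then be dismantled row by row, at a constant cost per row.

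> **Algorithm 2** PEELING
>
> **Input:** A partition $Z$ and a block of height at least two, with top row $r$ and columns $I=\{l,\dots,l'\}$.
>
> · Cut all edges between rows $r$ and $r+1$ in $I$.
>
> · If $r>1$, regrow row $r$ from row $r-1$ by the repeated LGA on $\{r-1,r\}\times I$, conditioned on $y_{r-1,l}=y_{r-1,l'}=1$.
>
> · If $r=1$, draw the cuts inside $\{1\}\times I$ independently from $\beta$.
>
> **Output:** The resulting configuration $Z'$.

**Proposition 3.3** *Let $\pi$ be the law of a constant rule with $s=p$. The output of Algorithm 2 is a partition that differs from $Z$ only in the edges of row $r$. Together with $r$ and $I$, it determines $Z$. Moreover,*

$$\pi(Z)\,\mathbb P(Z\to Z')\le\varepsilon^{-3}\,\pi(Z').$$

The constant does not depend on the width of the block. A block can therefore be withdrawn from a strip of height $O(\log n)$ at polynomial cost. This lets us simulate strip updates by row updates.

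**Theorem 3.4** *For every constant rule with $s=p$, the row Gibbs sampler has $t_{\rm mix}\le n^C$.*

**Corollary 3.5** *For a constant rule $(s,t)$, each sampler below has polynomial mixing time under the stated condition, and mixing time $e^{\Omega(n)}$ otherwise:*

- *the row Gibbs sampler, if $s=p$;*
- *the column Gibbs sampler, if $t=p$;*
- *their equal mixture, if $s=p$ or $t=p$.*

*If $p\ge1/2$, all three are exponentially slow for every symmetric rule $s=t$. If $p<1/2$, the only symmetric rule that makes them fast is $s=t=p$.*

The experiments of Nakano et al. (2014) use $p=0.7$. At this value, a constant rule must have a directional bias for line Gibbs sampling to mix rapidly.

## 4. Application: relational data analysis

**Strategy:** The states in and around our trap consist of a few large blocks and a thin remainder. Data drawn from the model distinguish these states too weakly to open the trap.

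We use the Dirichlet-categorical model with known row and column assignments, and at most one observation per entry. A true partition is drawn from prior (a) or (b) of Theorem 3.1. Each of its blocks receives an independent $\phi\sim\mathrm{Dirichlet}(\boldsymbol\alpha)$, for a fixed $\boldsymbol\alpha$. The entries of the block are drawn independently from $\phi$. Each entry is then observed independently with a fixed probability $\eta\in(0,1]$.

The sampler targets the posterior under this same model, with the block parameters integrated out.

**Theorem 4.1** *Let $k=o(n/\log^3n)$. With probability tending to one over the data:*

*(a) For any $\eta$, every posterior sampler that uses $k$-block moves and Mondrian moves has $t_{\rm mix}=e^{\Omega(n)}$.*

*(b) For every fixed $w$ there is $\eta_0>0$ such that, if $\eta\le\eta_0$, the same holds when the sampler may also use the $w$-row and $w$-column moves allowed in Theorem 3.1.*

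Part (b) applies with $\Theta(n^2)$ observations and a correctly specified model. For the RTP, it covers any combination of splits, merges, exact row and column updates, and exact updates of the Mondrian variables.

## 5. Discussion

Better proposals cannot give the RTP polynomial worst-case mixing while the moves stay within the classes above. Rules that have identical block-size distributions can also have polynomial or exponential mixing times under the same sampler.

Our results have limits. The lower bounds concern unfavorable initial states on a fixed array. They do not cover moves that reassign rows and columns, change $\theta$ and $X$ together, or use an enlarged state space. The upper bounds are for the prior, which can also be sampled directly. Their role is to show where the obstruction ends, and the exponent in Theorem 3.4 depends on the rule.

Two questions remain open. One is the constant in the $\Theta(\log n)$ threshold. The other is whether logarithmic strips mix rapidly for the posterior under typical data.

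---

# Supplementary material

## A. Proof of Lemma 2.1

(a) Necessity is clear. Conversely, suppose all windows are allowed and $y_{ij}=0$. A window containing this edge either has no cut or has $a=a'=1$. Proceeding left and right, we find that $(i,j)$ and $(i+1,j)$ lie in runs with the same columns, with no cut between the two runs. Thus each run either continues an identical run above it or is entirely cut off from the row above. The resulting stacks of runs are rectangles.

(b) By the table, $\mu(a,b,a',b')=\beta(a)\beta(b)G(a',b'\mid a,b)$ is invariant under $a\leftrightarrow a'$ and under $b\leftrightarrow b'$. Formula (1) is the product of $\mu$ over all windows, divided by the product of $\beta$ over the edges that lie in two windows. This expression does not depend on the starting corner. Deleting the last row or column preserves the form (1), because the kernels sum to one. By symmetry, so does deleting the first.

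(c) The symmetry $b\leftrightarrow b'$ shows that $a$ and $b'$ are independent under $\mu$. So for either value of $a$, an input $b\sim\beta$ gives an output $b'\sim\beta$. Induction along the row proves the first claim. The table then gives $\mathbb P(a'=1\mid a=0)=(1-p)(1-s)$ and $\mathbb P(a'=0\mid a=1)=p(1-s)$, which proves the second.

(d) A sub-array has no cut exactly when its first row and first column have none. Apply (b). The second formula follows by inclusion-exclusion over the four one-line extensions of the sub-array. ∎

## B. Proof of Theorem 3.1

### B.1. Partitions with few blocks

**Lemma B.1** *There is $\kappa_0>0$ such that, for every field on an $m\times m$ array with $m$ large,*

$$\pi_\theta(2\le\#\text{blocks}\le\kappa_0m)\le e^{-cm}p^{2m-2}.$$

*Proof.* Call a window *active* if its input is not $(0,0)$. If some row and some column both have no cut, there is only one block. So a partition with $K\ge2$ blocks has a cut in every row or in every column, and hence has at least $m-1$ active windows.

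Call a window a *junction* if it has at least three cuts. Each junction is a corner of at least two blocks, so there are at most $2K$ junctions. The first row and column together have at most $2K$ cuts.

Put $z=p\varepsilon/8$. In (1), multiply the weight of each junction, and of each cut in the first row or column, by $z$. The outputs of an active window now have total weight at most $1-\varepsilon+z\le1-\varepsilon/2$. Dividing these weights by $1-\varepsilon/2$ leaves substochastic kernels. Therefore the probability in the lemma is at most

$$z^{-4\kappa_0m}(p+z)^{2m-2}(1-\varepsilon/2)^{m-1}\le z^{-4\kappa_0m}\,e^{-\varepsilon(m-1)/4}\,p^{2m-2}.$$

Take $\kappa_0$ small. ∎

### B.2. The rows below a block

Let $R$ be a sub-array with last row $r$ and column set $I$, where $|I|=m$. Put $I^\circ=\{j:j,j+1\in I\}$. Let $A_R$ be the event that $R$ has no cut and all edges directly below it are cut.

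**Lemma B.2** *Let $1\le k\le n-r$. For $j\in I^\circ$,*

$$\mathbb E[x_{r+k,j}\mid A_R]=1-p-(s_{rj}-p)\prod_{i=r+1}^{r+k-1}s_{ij}\ \ge\ \varepsilon.\tag{2}$$

*For $J\subseteq I^\circ$, $N=\sum_{j\in J}x_{r+k,j}$ and $\Delta>0$,*

$$\pi_\theta\big(|N-\mathbb E[N\mid A_R]|\ge\Delta\ \big|\ A_R\big)\le2\exp\big(-c\Delta^2/(mk^2)\big).\tag{3}$$

*Proof.* By Lemma 2.1(b), we may grow the partition on the columns $I$ alone. Given $A_R$, the variables $x_{r+1,j}$ are independent with means $1-s_{rj}$, and later rows grow as usual. Lemma 2.1(c) gives (2). The mean lies between $1-p$ and $1-s_{rj}$, so it is at least $\varepsilon$.

For (3), generate rows $r+1,\dots,r+k$ from left to right. The state at column $j$ is $(y_{r+1,j},\dots,y_{r+k-1,j})$. One step draws $x_{r+1,j}$ and then processes the $k-1$ windows from top to bottom. Use an independent uniform variable for each draw. Arrange that a value below $\varepsilon$ gives the output $(1,1)$ for every nonzero input.

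Run two copies from different states with the same uniform variables. Coordinates above the topmost disagreement continue to agree. The window at that disagreement receives the same input $a$ in both copies. This input is $1$ with probability at least $\varepsilon$, for three reasons:

- $x_{r+1,j}=1$ with probability at least $\varepsilon$;
- a window with $b=0$ transmits $a$ unchanged;
- a window with $b=1$ outputs $a'=1$ with probability at least $\varepsilon$.

Hence, with probability at least $\varepsilon^2$, both copies output $(1,1)$ there, and the topmost disagreement disappears. The expected time until the states agree is at most $k/\varepsilon^2$.

Reveal the initial state, and then the randomness of each step. The Doob martingale of $N$ has $m$ increments, each bounded by $1+k/\varepsilon^2$. Azuma's inequality gives (3). ∎

By Lemma 2.1(b) and transposition, corresponding statements hold on the other three sides of $R$.

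### B.3. The trap

The theorem is trivial if $n\gamma^{2w}\le1$, so assume $w\le C\log n$. Write $\zeta$ for any bound of the form $n^C\exp(-cn\gamma^{2w}/w^2)$. Factors such as $p^{-w}$ are polynomial in $n$ and are absorbed in $\zeta$.

Put $I=\{w+2,\dots,n-w-1\}$, $m=|I|$ and $B=I\times I$. Let $E_B$ be the event that $B$ is a block. Its probability is $(1-p)^4p^{2m-2}$ for every $\theta$.

Call $\theta$ *row-regular* if there is $\sigma\ne p$ such that:

- every $s_{ij}$ is $p$ or $\sigma$;
- for each $i$, at least a quarter of the $j\in I^\circ$ have $s_{ij}=\sigma$.

Define column-regularity in the same way, using $t_{ij}$. A constant rule with $s\ne p$ is row-regular. In the RTP, the rules along a line form a symmetric two-state Markov chain with switching probability $(1-e^{-\lambda})/2$. By a union bound over lines, $\theta$ is regular in both directions, with $\sigma=q$, except with probability $e^{-\Omega(n)}$. Below, *regular* refers to the directions in which strips are allowed.

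Suppose row moves are allowed and $\theta$ is regular. Let $r=n-w-1$ be the last row of $B$. For $0<|r'-r|\le w$, let $B_{r'}$ be $B$ with its last row moved to $r'$. Put $r^*=\max(r,r')$ and

$$N_{r'}=\sum_{j\in I^\circ:\ s_{r^*j}=\sigma}x_{nj}.$$

For an index $j$ in this sum, put $\Pi_j=\prod_{i=r^*+1}^{n-1}s_{ij}\ge\gamma^w$. Apply (2) to row $n$. For the rectangle that ends at $r^*$, the subtracted term is $(\sigma-p)\Pi_j$. For the other rectangle, it is this quantity times a number in $[0,\sigma]$. Hence

$$\big|\mathbb E[N_{r'}\mid A_B]-\mathbb E[N_{r'}\mid A_{B_{r'}}]\big|\ \ge\ \tfrac{m-1}{4}\,|\sigma-p|(1-\sigma)\gamma^w=:2\Delta.\tag{4}$$

Let $T$ consist of the states that satisfy all of the following.

1. The field $\theta$ is regular and $B$ is a block.
2. On each side of $B$, the lines at distances $1$ and $w+1$ have at least $\varepsilon(m-1)/2$ cuts along $B$.
3. If row moves are allowed, then $|N_{r'}-\mathbb E[N_{r'}\mid A_B]|\le\Delta$ for every $r'$, and the reflected conditions hold above $B$. If column moves are allowed, the transposed conditions hold.

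Let $\pi$ denote the target. We have $E_B\subseteq A_B$ and $\pi_\theta(E_B)=(1-p)^3\pi_\theta(A_B)$, and likewise for the other sides. Also, $E_B$ is independent of $\theta$. Lemma B.2 and a union bound give

$$\pi(E_B\setminus T)\le\zeta\,\pi(E_B).\tag{5}$$

If this $\zeta$ exceeds $1/2$, the theorem holds trivially after enlarging $C$. Otherwise $\pi(E_B)/2\le\pi(T)\le1/2$.

### B.4. Leaving the trap

Let $\partial T$ be the set of states outside $T$ that are one allowed move from $T$. Those in which $B$ is still a block are covered by (5). This includes all Mondrian moves. We now bound the others.

*Block moves.* Suppose $B$ becomes part of a larger block. That block contains the line adjacent to one side of $B$, so at least $\varepsilon(m-1)/2$ blocks were removed. This is impossible for small $\kappa$. Otherwise $B$ is covered by at least $2$ and at most $\kappa n$ inserted blocks. By Lemmas 2.1(b) and B.1, such states have total probability at most $e^{-cn}\pi(E_B)$ for small $\kappa$.

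*Row moves through the interior of $B$.* Suppose the strip $S$ leaves an upper and a lower piece of $B$. If these pieces remain in one block, that block is $B$. Otherwise three things hold.

- The upper piece lies in a block $R$ with columns $I$ and the same first row as $B$. It ends in $S$ or directly above $S$.
- The first row of the lower piece has no cut in $I$. It is at distance at most $w+1$ from $R$.
- Every further row of the lower piece continues the row above it.

Given $A_R$, the second event has probability at most $2e^{-cn/w^2}$ by Lemma B.2. Each continuation then has probability $p$. For fixed $S$ and $R$, the total probability is at most

$$p^{2m-2-(w+1)}\cdot2e^{-cn/w^2}.$$

Summing over $S$ and $R$ gives at most $\zeta\,\pi(E_B)$.

*Row moves at a side of $B$.* Any other strip that affects $B$ contains, up to reflection, row $r$ or row $r+1$. It lies within rows $r-w+1,\dots,n-1$, so the cuts in row $n$ are unchanged. The upper part of $B$ still lies in a block with columns $I$ and the same first row. This block does not reach row $n$, by condition 2. So it is $B_{r'}$ for some $0<|r'-r|\le w$.

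By condition 3 and (4), $N_{r'}$ is at least $\Delta$ away from its mean given $A_{B_{r'}}$. Apply (3) with $k\le2w+1$, and use $\pi_\theta(A_{B_{r'}})\le p^{2m-2-w}$. These states also have total probability at most $\zeta\,\pi(E_B)$.

Column moves are handled by transposition. Thus $\pi(\partial T)\le\zeta\,\pi(T)$, and Theorem 2.2(b) completes the proof. ∎

## C. Proof of Theorem 3.2

The first lemma adapts the chain-rule method for strong data-processing inequalities (see Polyanskiy & Wu, 2017). Write $D$ for relative entropy and $\boldsymbol\beta=\beta^{\otimes(n-1)}$.

**Lemma C.1** *Let the cuts $x$ of one row have any law $\xi$. Let $\xi'$ be the law of the cuts $x'$ in the row grown from it. Then*

$$D(\xi'\|\boldsymbol\beta)\le\big(1-\varepsilon(1-p)\big)\,D(\xi\|\boldsymbol\beta).$$

*Proof.* Let $y_1,\dots,y_n$ be the cuts between the two rows. Put $O_0=y_1$ and $O_j=(x'_j,y_{j+1})$. Then $O_j$ is the output of the channel $K_j=G_j(\cdot\mid\cdot,y_j)$ applied to $x_j$. Let $\xi_j$ be the conditional law of $x_j$ given $x_{<j}$. It is unchanged by further conditioning on $O_{<j}$.

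Under the reference input $\boldsymbol\beta$, the law of $O_j$ given $O_{<j}$ is $\beta K_j$, and $x'$ has law $\boldsymbol\beta$. Since $x'$ is a function of $O$, data processing, the chain rule and convexity give

$$D(\xi'\|\boldsymbol\beta)\le\sum_j\mathbb E\,D(\xi_jK_j\|\beta K_j).$$

When $y_j=1$, both inputs give the output $(1,1)$ with probability at least $\varepsilon$. So $K_j$ is then a mixture that puts weight $\varepsilon$ on a constant channel. Consequently,

$$D(\xi_jK_j\|\beta K_j)\le(1-\varepsilon y_j)\,D(\xi_j\|\beta).$$

By Lemma 2.1(c), $\mathbb E[y_j\mid x]=1-p$. Finally, $\sum_j\mathbb E\,D(\xi_j\|\beta)=D(\xi\|\boldsymbol\beta)$. ∎

Let $P_v$ be conditional expectation given all edges other than those of $S_v$, and put $u=\max(v-W,0)$. Let $\Gamma_v$ be the indicator that $u=0$ or that every run of row $u$ has length at most $W$.

The next proof uses the martingale method of Lu & Yau (1993). Inserting a likely constraint follows Martinelli & Toninelli (2019). The constraint is needed only in Sec. D.

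**Lemma C.2** *If $W\ge C_0\log n$, then for every $f$,*

$$\mathrm{Var}f\le6\sum_v\|\Gamma_v(f-P_vf)\|^2.$$

*Proof.* Let $Q_v$ be conditional expectation given the restriction to rows $v,\dots,n$, and let $Q_{n+1}$ be the full expectation. Then

$$\mathrm{Var}f=\sum_{v=1}^n\|Q_vf-Q_{v+1}f\|^2.$$

With $h=P_vf-Q_{v+1}f$, we have

$$Q_vf-Q_{v+1}f=Q_v[\Gamma_v(f-P_vf)]+Q_v[(1-\Gamma_v)(f-P_vf)]+Q_vh.\tag{6}$$

If $u=0$, the last two terms vanish. Suppose $u>0$, and let $H$ be the restriction to rows $1,\dots,u$. Grow the partition upwards from row $v$. By Lemma C.1 and Pinsker's inequality, the law $\chi$ of $H$ given rows $v,\dots,n$ is always within total variation distance

$$\delta=\big[n\log(1/\varepsilon)\,(1-\varepsilon(1-p))^W\big]^{1/2}$$

of its unconditional law. The same holds for its law $\bar\chi$ given rows $v+1,\dots,n$.

It follows that $Q_v(1-\Gamma_v)\le\delta+np^W$. By Cauchy-Schwarz, the second term of (6) has squared norm at most $(\delta+np^W)\mathrm{Var}f$.

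Given rows $v+1,\dots,n$, the function $h$ depends only on $H$ and has mean zero under $\bar\chi$. Hence

$$(Q_vh)^2=\Big(\int h\,d(\chi-\bar\chi)\Big)^2\le4\delta\int h^2\,d(\chi+\bar\chi).$$

Taking expectations gives $\|Q_vh\|^2\le8\delta\|h\|^2\le8\delta\,\mathrm{Var}f$. Summing over $v$,

$$\mathrm{Var}f\le3\sum_v\|\Gamma_v(f-P_vf)\|^2+3n(9\delta+np^W)\,\mathrm{Var}f.$$

For large $C_0$, the last coefficient is at most $1/2$. ∎

Since $\Gamma_v\le1$ and $\min\pi_\theta\ge\varepsilon^{n^2}$, Theorem 2.2(a) gives Theorem 3.2. ∎

## D. Proofs for Section 3.3

### D.1. Proof of Proposition 3.3

Only the following windows change.

- The windows $(r-1,j)$ for $l\le j<l'$. These are allowed by construction.
- The windows $(r,j)$ for $l\le j<l'$. These now have $b=b'=1$ and $a'=0$, so they are allowed.
- The windows $(r,l-1)$ and $(r,l')$, when they exist. These have $a=a'=1$, so they are allowed.

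By Lemma 2.1(a), $Z'$ is a partition. To recover $Z$, cut the edges above $\{r\}\times I$ and uncut those inside and below it.

The hypothesis $s=p$ gives the identity

$$G(0,1\mid0,1)=G(0,1\mid1,1)=p.$$

Let $\omega$ be the product of the factors of $Z'$ over the first group of windows. In $Z$, the first group contributes $p^{|I|-1}$ and the second contributes $1$. In $Z'$, the first contributes $\omega$ and the second contributes $p^{|I|-1}$. If $r=1$, the same holds with the factors $\beta(x_{1j})$ in place of the first group. At most two other factors of (1) change. Hence

$$\pi(Z')\ge\varepsilon^2\omega\,\pi(Z).$$

If $r=1$, the transition probability is $\omega$. Otherwise it is $\omega$ divided by the probability that growth started with $y_{r-1,l}=1$ ends with $y_{r-1,l'}=1$. Windows with $a=0$ transmit $b$ unchanged. The last window with $a=1$, if there is one, outputs $b'=1$ with probability at least $\varepsilon$. So the divisor is at least $\varepsilon$. ∎

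### D.2. Proof of Theorem 3.4

Let $E_i$ be conditional expectation given all edges other than those of row $i$. Take $W=\lceil C_0\log n\rceil$. Fix a strip $S=S_v$, with rows $u+1,\dots,v$. Fix all edges other than those of $S$, in such a way that $\Gamma_v=1$, and let $\nu$ be the conditional law. We will prove

$$\mathrm{Var}_\nu f\le n^C\,\nu[\psi^2],\qquad\text{where }\psi^2=\sum_{i\in S}(f-E_if)^2.\tag{7}$$

Averaging (7) over the fixed edges and applying Lemma C.2 gives

$$\mathrm{Var}_\pi f\le n^C\sum_i\|f-E_if\|^2.\tag{8}$$

The theorem then follows from Theorem 2.2(a).

Call a random partition *tame* if its law is at most $n^C\nu$. A *tame path* is a sequence of tame partitions in which consecutive terms differ only in the edges of one row of $S$. We allow repeated terms, so that all lengths can be taken deterministic.

For independent $X,X'\sim\nu$, we will construct a tame path $X=Z_0,\dots,Z_L=X'$ with $L\le n^C$. This implies (7). Indeed, if two partitions differ only in the edges of row $i$, then $E_if$ agrees on them. So $|f(Z_k)-f(Z_{k+1})|\le\psi(Z_k)+\psi(Z_{k+1})$, and Minkowski's inequality gives

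$$2\,\mathrm{Var}_\nu f=\mathbb E\,(f(X)-f(X'))^2\le4L^2n^C\,\nu[\psi^2].$$

Two operations preserve tameness.

**(T1)** *Passing to another partition by changing edges within one of $n^{O(1)}$ prescribed sets of $O(W)$ edges of $S$.* Each output has at most $n^{O(1)}2^{O(W)}$ possible inputs. Its weight differs from theirs by a factor at most $\varepsilon^{-O(W)}$, which is polynomial in $n$.

**(T2)** *Performing $O(W)$ peelings in $S$ with fresh randomness, where the list of locations $(r,I)$ is one of $n^{O(1)}$ prescribed lists.* For a fixed list, Proposition 3.3 multiplies the bound on the law by at most $\varepsilon^{-3}$ per peeling. Now sum over the lists.

A third operation appears in Step 3. Every term of our path is obtained from $X$ and $X'$ by a bounded number of these operations, so the exponent $C$ stays bounded.

**Step 1: splitting a block.** Suppose two tame partitions differ by a horizontal split along edges of $S$, or by a vertical split of a block contained in $S$. We claim that a tame path of length at most $2W$ joins them.

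A horizontal split changes the edges of a single row. For a vertical split of height $h\le W$, let $V_0$ be the split partition. Obtain $V_1,\dots,V_{h-1}$ by repeatedly peeling the top row of both halves. Let $U_k$ be $V_k$ with the two remaining halves merged. Then $U_0$ is the unsplit partition, and

$$U_0,\dots,U_{h-1},V_{h-1},\dots,V_0$$

changes one row at a time. The $V_k$ are tame by (T2), and the $U_k$ are then tame by (T1).

**Step 2: isolating a column.** Say that $Z$ is *free at $j$* if $v=n$ or $y_{vj}=1$. Let $D_j$ consist of all edges that touch $S\times\{j\}$. If $u>0$, include also the edges directly below the run of row $u$ that contains $j$. Since $\Gamma_v=1$, we have $|D_j|\le4W+1$.

Suppose $Z$ is free at $j$, and obtain $Z^j$ by cutting every edge of $D_j$. Then $Z^j$ is a partition, and it is reached from $Z$ by at most $4W$ splits of the kinds in Step 1.

1. If the block containing $(u,j)$ enters $S$, split it directly below row $u$.
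2. Every block that meets $S\times\{j\}$ now lies in $S$. Split these blocks on both sides of column $j$.
3. Split the resulting blocks in column $j$ into single entries.

All changes lie in $D_j$. By (T1) and Step 1, a tame path joins any tame $Z$ that is free at $j$ to $Z^j$.

**Step 3: gluing.** Let $U$ and $V$ be free at $j$. Let $(U|j|V)$ agree with $U^j$ on columns $1,\dots,j$ and with $V^j$ on columns $j,\dots,n$. The two definitions agree on column $j$, and each window lies on one side of it. So the result is a partition.

**(T3)** *If $U$ and $V$ are independent and tame, then $(U|j|V)$ is tame.*

This is the encoding argument of Jerrum & Sinclair (1989), in the form used for graphs of small cut-width by Berger et al. (2005). By (1),

$$\nu(U^j)\,\nu(V^j)=\nu\big((U|j|V)\big)\,\nu\big((V|j|U)\big).$$

The two glued partitions determine $U^j$ and $V^j$, which are independent and tame by (T1). So the glued pair has law at most $n^C\,\nu\otimes\nu$. Summing over its second member proves (T3).

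If $U$ and $V$ are free at both $j$ and $j+1$, then

$$(U|j|V)^{j+1}=(U|j+1|V)^j.$$

For independent tame $U$ and $V$, Step 2 therefore gives a tame path from $(U|j|V)$ to $(U|j+1|V)$.

**Step 4: withdrawing blocks that enter from below.** If $v=n$, this step does nothing. Otherwise let $I$ be a run of row $v+1$, and consider the block of $X$ that contains it. To *withdraw* this block, proceed as follows.

1. If the block reaches row $u$, split it directly below that row. In this case $I$ is also a run of row $u$, so $|I|\le W$.
2. Peel the block until its top row is $v+1$. This takes at most $W$ peelings.

By (T1) and (T2), this is a tame path. Its endpoint is free at every column of $I$.

The procedure reads and changes only edges with both ends in the columns $I$. Withdrawals for different runs therefore commute. Sample the withdrawal once for each run, using independent randomness.

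For a set $K$ of one or two columns, let $X_K$ be the result of withdrawing the runs that meet $K$. Define $X'_K$ from $X'$ in the same way, with independent randomness. These partitions and their intermediate stages are tame, because each involves at most two withdrawals.

**Step 5: the sweep.** Put $M_j=(X'_{\{j\}}|j|X_{\{j\}})$. Join $M_j$ to $M_{j+1}$ through

$$M_j\ \longrightarrow\ (X'_{\{j,j+1\}}|j|X_{\{j,j+1\}})\ \longrightarrow\ (X'_{\{j,j+1\}}|j+1|X_{\{j,j+1\}})\ \longrightarrow\ M_{j+1}.$$

For the first arrow, perform the additional withdrawal, if there is one, in each argument in turn. Both arguments stay independent, tame and free at $j$. So the glued partitions are tame by (T3), and they change one row at a time. The second arrow is Step 3. The third is the reverse of the first construction, with the roles of $j$ and $j+1$ exchanged.

Finally, $M_1=(X_{\{1\}})^1$ and $M_n=(X'_{\{n\}})^n$. Steps 2 and 4 join these to $X$ and $X'$, respectively. The whole path has length $O(nW^2)$, which proves (7). ∎

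### D.3. Proof of Corollary 3.5

The lower bounds are Theorem 3.1(a) with $w=1$. The upper bounds follow from (8) and its transpose. Adding the other type of update only adds nonnegative terms to the right side of (8). Finally, $(s,t)=(p,p)$ is a rule exactly when $\rho(2-2p)=2p<1$. ∎

## E. Proof of Theorem 4.1

Let $\bar\phi$ be the mean of the Dirichlet law. For a sub-array $R$, let $N_R$ be its number of observed entries, and put

$$g(R)=\log\mathbb E_\phi\prod_{e\in R\text{ observed}}\frac{\phi(Y_e)}{\bar\phi(Y_e)}.$$

The posterior $\pi^Y$ is proportional to the prior times $\exp\sum_{R\in X}g(R)$.

We first bound $g$. The inequality $\phi\le1$ and Jensen's inequality give

$$|g(R)|\le C\,N_R.\tag{9}$$

Restricting the expectation to $\|\phi-\bar\phi\|\le n^{-2}$ gives $g(R)\ge-C\log n$.

By Lemma 2.1(d), with probability tending to one every true block has sides at most $C\log n$. Condition on such a true partition and on the set of observed entries. The count of a given category in $R$ is a sum of independent contributions from the true blocks. Their squared ranges sum to at most $CN_R\log^2n$. Let $\hat\phi_R$ denote the empirical frequencies in $R$. Hoeffding's inequality and a union bound show that, with probability tending to one, every $R$ with $N_R>0$ satisfies

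$$\|\hat\phi_R-\bar\phi\|^2\le C\log^3n/N_R.$$

Bounding the expectation in $g(R)$ by its maximum gives $g(R)\le N_R\,D(\hat\phi_R\|\bar\phi)\le CN_R\|\hat\phi_R-\bar\phi\|^2$. Therefore

$$|g(R)|\le C\log^3n\quad\text{for all }R.\tag{10}$$

With probability tending to one, every row and column also has at most $2\eta n$ observed entries.

(a) Let $T$ be the event that there is one block. Every state in $\partial T$ has between $2$ and $k$ blocks. By Lemma B.1 and (10),

$$\frac{\pi^Y(\partial T)}{\pi^Y(T)}\le\exp\big(-cn+Ck\log^3n\big)=e^{-\Omega(n)}.$$

(b) Let $T$ be the trap of Sec. B.3, and define $\partial T$ using the moves now allowed. The complement of $B$ lies in $4w+4$ lines. After a strip move, the entries of $B$ outside the strip lie in at most two blocks. Hence, in every state of $T\cup\partial T$, all but at most $k+2$ blocks lie in a union of at most $5w+4$ lines.

Apply (10) to the exceptional blocks and (9) to the rest. With the bound of Sec. B.4, this gives

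$$\frac{\pi^Y(\partial T)}{\pi^Y(T)}\le n^C\exp\Big(-\frac{c\,n\,\gamma^{2w}}{w^2}+C\eta wn+C(k+2)\log^3n\Big).$$

The right side is $e^{-\Omega(n)}$ when $\eta$ is at most a small constant times $\gamma^{2w}/w^3$.

In both parts, the expectation of $\pi^Y(T)$ over the data is the prior probability $\pi(T)$, which tends to zero. So $\pi^Y(T)\le1/2$ with probability tending to one, and Theorem 2.2(b) applies. ∎
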